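# Exact Robustness-Performance Tradeoffs in Markov Decision Processes Can Be Incompressible

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the rewards of a Markov decision process are uncertain, Xu and Mannor obtain every optimal tradeoff between nominal and worst-case performance from small parametric linear programs, and Markov policies suffice. We show, without complexity assumptions, that both conclusions fail exponentially for uncertain transition probabilities. We construct two-action interval MDPs of horizon $H$ and polynomial size, in which the unknown probabilities are fixed before the process starts. Their Pareto frontiers have $2^{2^{\Theta(H)}}$ vertices. For all but a doubly exponentially small set of tradeoff weights in a prescribed interval $[\delta,1-\delta]$, every optimal policy requires arithmetic circuits or ReLU networks of size $2^{\Omega(H)}$, even with arbitrary real constants. A second construction, with eight non-terminal states per stage and state-wise polytopic uncertainty, has a doubly exponential frontier even when the probabilities may depend on the history. In both models there are instances for which every exact linear, semidefinite or mixed 0–1 formulation has exponential size. All results concern exact optimality.

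## 1 Introduction

A decision maker with an imprecise model usually cares about two numbers: the performance $P$ of her policy under the nominal parameters, and its worst-case performance $R$. Xu and Mannor [1] proposed to show her the entire Robustness-Performance (RP) tradeoff by maximizing $\lambda P+(1-\lambda)R$ for all $\lambda\in[0,1]$. For uncertain rewards they did so by parametric linear programming. For uncertain transitions they gave an example whose optimal policy must remember one earlier state, and suggested that the problem may be intractable.

That example leaves room for an extension of their method. Many history dependent policies have short descriptions, and a cleverly lifted program might still trace the frontier. Indeed, under state-wise independent uncertainty each criterion alone is solved by dynamic programming ([2, 3, 4]). The discounted worst-case problem also has polynomial-size linear programs when the discount is fixed and the uncertainty is polyhedral and independent across state-action pairs ([5]).

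Several negative results are known for related problems. Scheftelowitsch et al. [6] study the worst, average and best case performance of stationary deterministic policies, and note that exponentially many may be efficient. Multi-objective robust synthesis is PSPACE-hard ([7]), and feasibility of robust constrained MDPs is NP-hard ([8]). Coupling the uncertainty across states leads to exponential memory requirements ([9]) and to undecidability ([10]). For factored MDPs, which have exponentially many states, Allender et al. [11] exclude succinct policies under complexity assumptions. None of these results unconditionally excludes a small program or a small network for the RP tradeoff. In particular, exponentially many vertices are no obstacle, since small parametric linear programs can have that many ([12]).

In this paper we exclude both. Our main construction uses only the ingredients of the example in [1]: two actions, known terminal rewards, and probabilities that are either known or range over $[0,1]$. As $\lambda$ varies, the optimal policy realizes *every* Boolean function on an exponentially large set of histories. For a random $\lambda$ this function is essentially random. We then show that doubly exponential frontiers persist against an adversary who observes the history, provided that the uncertainty may couple the actions of a state. For bounded branching and rational data, they cannot occur against such an adversary without this coupling.

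Several ideas are borrowed. Folding a polygon to double its number of sides is due to Ben-Tal and Nemirovski [13], and the tent map identity (2) is the one used by Yarotsky [14]. Letting an adversary select one constraint of an exponentially large program is familiar from succinct games ([15]). Extracting many bits from one real parameter is standard in VC theory ([16]). Our contribution is to realize these mechanisms in a small, fully observed MDP with independent uncertainty, and over an arbitrarily large part of the range of weights.

Section 2 develops two linear programs for a parabola. Sections 3 and 4 embed them in MDPs. Section 5 derives the lower bound for formulations and gives upper bounds on the frontier. Section 6 discusses the scope of the results.

## 2 Parametric linear programs for a parabola

For an integer $N\ge1$ and real $m,x$, define

$$\Phi_N(m,x)\triangleq\min_{i=-1,\dots,N}\left\{\Big(1-\frac{2i+1}{N}\Big)x+\frac{i(i+1)}{N^2}\,m\right\},\qquad \varphi_N(x)\triangleq\Phi_N(1,x).\tag{1}$$

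The $i$th piece of $\varphi_N$ is the chord of $x(1-x)$ between $i/N$ and $(i+1)/N$. Thus on $[0,1]$ we have $\varphi_N(x)\le x(1-x)$, with equality exactly at the multiples of $1/N$. The function $\Phi_N$ is concave, positively homogeneous and 2-Lipschitz in each argument.

### 2.1 A covering program

Let $\tau(x)=\min(2x,2-2x)$ be the tent map. For $x\in[0,1]$ and $M\ge1$,

$$4\varphi_{2M}(x)=\tau(x)+\varphi_M(\tau(x)),\tag{2}$$

because both sides agree at the multiples of $1/(2M)$ and are affine in between. The function $u+\varphi_M(u)$ is strictly increasing and 2-Lipschitz on $[0,1]$.

Fix $\ell\ge3$, and let $L=2^\ell-1$ and $N=2^L$. We express $L$ applications of (2) by inequalities with coefficients 0 and 1. The variable vector $\mathbf z$ has entries in $[0,1]$. It consists of two scalars $g,v$ and sixteen arrays $x^r,\bar x^r,y^r,\bar y^r$, $r=1,\dots,4$, each indexed by $i=0,\dots,L$. The superscripts mark intended copies, and the bars mark intended complements. The inequalities are

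$$\begin{aligned}
&x_i^r+\bar x_i^{r'}\ge1,\qquad y_i^r+\bar y_i^{r'}\ge1 &&\text{for all } i,r,r',\\
&\bar x^1_{i+1}+x_i^1+x_i^2\ge1,\qquad \bar x^1_{i+1}+\bar x_i^2+\bar x_i^3\ge1&&\text{for } i<L,\\
&x^1_{i+1}+y^1_{i+1}+\textstyle\sum_{r=1}^4\bar y_i^r\ge4&&\text{for } i<L,\\
&\bar y^1_L\ge1,\qquad v+y_0^1+\bar x_0^1\ge1.
\end{aligned}\tag{3}$$

A *test* is one of the following affine functions of $\mathbf z$: $g$, or $x_0^1$, or $g$ plus the left side minus the right side of an inequality in (3). Each test reads at most one entry of each array. Let $\rho(\mathbf z)$ be the minimum of all tests.

Write $i=\sum_{t=0}^{\ell-1}i_t2^t$ in binary, and put $\omega_i=\prod_{t:i_t=1}4^{-(t+1)}$. Since $t+1\le2^t$, we have $\omega_i\ge4^{-i}$. Also $\sum_i\omega_i\le\exp(1/3)<1.4$. Let $\Sigma_i$ be the sum of the sixteen entries with index $i$, and define

$$C(\mathbf z)\triangleq60g+v+5\sum_{i=0}^L\omega_i(\Sigma_i-8),\qquad f(x)\triangleq61x-\varphi_N(x).$$

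The function $f$ is convex, with slopes $60+(2i+1)/N$ for $i=-1,\dots,N$.

**Lemma 1.** *Every $\mathbf z$ satisfies $C(\mathbf z)\ge f(\rho(\mathbf z))$. For each $x\in[0,1]$, equality holds for some $\mathbf z$ with $\rho(\mathbf z)=x$. Every such $\mathbf z$ has $x_i^1=\tau^i(x)$ for all $i$.*

*Proof.* Write $\rho=\rho(\mathbf z)$, $x_i=x_i^1$, $y_i=y_i^1$ and $e=g-\rho\ge0$. Each inequality in (3) is violated by at most $e$. Put $s_i=\Sigma_i-8+8e$.

The quantities $x_i^r+\bar x_i^{r'}-1+e$ and $y_i^r+\bar y_i^{r'}-1+e$ are nonnegative. Each is one of eight such quantities whose sum is $s_i$, so each lies in $[0,s_i]$. Consequently
$$x_i^r\le x_i+s_i,\qquad \bar x_i^r\le1-x_i+s_i,$$
and likewise for $y$. Substitution in (3) gives

$$\begin{aligned}
x_{i+1}&\le\tau(x_i)+e+2s_i+s_{i+1},& 4y_i&\le x_{i+1}+y_{i+1}+e+4s_i,\\
y_L&\le e+s_L,& v&\ge x_0-y_0-e-s_0.
\end{aligned}$$

Let $E_i=y_i-\varphi_{2^{L-i}}(x_i)$. Since $\varphi_1=0$ on $[0,1]$, we have $E_L\le e+s_L$. By (2),
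$$4E_i\le E_{i+1}+3e+8s_i+2s_{i+1}.$$
Hence $E_0\le e+2s_0+4\sum_{i\ge1}4^{-i}s_i$.

Let $\psi(x)=x-\varphi_N(x)$, which is strictly increasing on $[0,1]$. If $\rho\ge0$, then $\psi(x_0)\ge\psi(\rho)$ because $x_0\ge\rho$. If $\rho<0$, then $\psi(\rho)=|\rho|/N\le e$ and $\psi(x_0)\ge0$. In both cases
$$v\ge\psi(\rho)-3e-4\sum_i\omega_is_i.$$
Since $C=60\rho+60e+v+5\sum_i\omega_is_i-40e\sum_i\omega_i$, we obtain

$$C(\mathbf z)\ge f(\rho)+e+\sum_i\omega_is_i.\tag{4}$$

For equality, take $g=x$, $v=\psi(x)$, $x_i=\tau^i(x)$ and $y_i=\varphi_{2^{L-i}}(x_i)$, with exact copies and complements.

Conversely, suppose $C=f(\rho)$. By (4), $e$ and all $s_i$ vanish, so every $E_i\le0$. The chain $\psi(\rho)=v\ge\psi(x_0)-E_0$ forces $x_0=\rho$ and $E_0=0$. If $E_i=0$, then (2) and the strict monotonicity of $u+\varphi_M(u)$ force $x_{i+1}=\tau(x_i)$ and $E_{i+1}=0$. Induction completes the proof. ∎

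### 2.2 Squaring the number of pieces

Identity (2) doubles the number of pieces. With three copies of $\Phi_N$ and one auxiliary variable, the number can be squared.

**Lemma 2.** *Let $N$ be any positive even integer and $h=1/N$. For all real $x,T$,*
$$\tfrac12\varphi_N(x+T)+\tfrac12\varphi_N(x-T)+\Phi_N(h^2,hT)\le\varphi_{N^2}(x).$$
*Equality holds if $x\in[0,1]$ and $T$ is the distance from $x$ to the nearest multiple of $h$.*

*Proof.* Fix $i\in\{0,\dots,N\}$ and $j\in\{0,\dots,N/2-1\}$. Let $D=x-ih$ and $t(x)=(1-2ih)x+i^2h^2$. Pieces $i-1$ and $i$ of $\varphi_N$ are $t(x)\pm hD$. Hence the first two terms sum to at most $t(x)-h\max(|D|,|T|)$.

Using piece $j$, the third term is at most $\kappa hT+j(j+1)h^4$, where $\kappa=1-(2j+1)h\in[0,1]$. Since $\max(|D|,|T|)\ge(1-\kappa)|D|+\kappa T$, the whole left side is at most
$$t(x)-(2j+1)h^2|D|+j(j+1)h^4.$$
This is the smaller of the chords with indices $iN+j$ and $iN-j-1$ for the grid of step $h^2$. These indices cover $-1,\dots,N^2$, which proves the inequality.

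For equality, let $ih$ be nearest to $x$, so that $T=|D|\le h/2$. Choose $j$ with $jh^2\le T\le(j+1)h^2$. Every estimate above is then exact, and the resulting chord is the one over $x$. ∎

## 3 The RP tradeoff for MDPs with interval transition probabilities

We consider MDPs with $H$ decision stages and one initial state. As in [1], each non-terminal state belongs to one stage. Rewards are known and are paid on reaching a terminal state. The transition probabilities $p(\cdot|s,\cdot)$ at state $s$ lie in a polytope $\mathfrak P_s$ that contains the nominal ones, independently for different states. Policies are randomized and history dependent.

A *Markov Nature* selects one element of each $\mathfrak P_s$ before the process starts. This is the analogue for transitions of the robustness measure in [1]. An *adaptive Nature* may base its selection on the history up to $s$, but does not see the action about to be drawn. Let $P(\pi)$ be the nominal expected reward and $R(\pi)$ the minimum expected reward over Nature's choices. Define
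$$c(\lambda)\triangleq\max_\pi\{\lambda P(\pi)+(1-\lambda)R(\pi)\}.$$
The linear pieces of $c$ correspond to the vertices of the Pareto frontier. No trajectory visits a state twice, so Nature may restrict itself to vertices of the sets $\mathfrak P_s$.

Call an MDP *binary* if every state has at most two actions and two successors, and uncertainty occurs only at single-action states, where the probability of the first successor ranges over $[0,1]$. Given a list of $K$ histories ending in two-action states, the *pattern* of a policy is the string in $\{0,1\}^K$ that records where the first action has probability greater than $1/2$.

**Theorem 1.** *Fix $\delta\in(0,1/4]$ and assume a Markov Nature. For every $\ell\ge3$ and $K=2^{\ell-1}$ there is a binary MDP with $O(\ell)$ stages, $O(\ell)$ states per stage and rational parameters of $O(\ell)$ bits, with the following properties. The interval $[\delta,1-\delta]$ is divided into $O(1)$ subintervals. Each has a list of $K$ histories of positive nominal probability, to which patterns at its weights refer. Moreover:*

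1. *For every $b\in\{0,1\}^K$ there is an open interval of weights at which every optimal policy has pattern $b$.*
2. *For every $\mathcal B\subseteq\{0,1\}^K$, the weights in $[\delta,1-\delta]$ at which some optimal policy has its pattern in $\mathcal B$ have measure at most $2(|\mathcal B|+2)2^{-K}$.*
3. *Every weight in $[\delta,1-\delta]$ is within $4^{-K}$ of a breakpoint of $c$.*

*The implied constants depend only on $\delta$.*

By a *circuit* we mean an acyclic network of binary gates $+,-,\times,\div$ and comparisons, with a one-bit output. Its inputs are arbitrary real constants and the indicators of the states and actions in the history. A thresholded ReLU network is a circuit of size proportional to its number of weights.

**Corollary 1.** *In the MDP of Theorem 1, the following holds for all $\lambda\in[\delta,1-\delta]$ outside a set of measure $2^{-\Omega(K)}$, as $\ell\to\infty$. No circuit with at most $K^{1/3}$ gates agrees with the pattern of an optimal policy on 51% or more of the listed histories. Both the architecture and the constants may depend on $\lambda$.*

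We first build a *block* that handles a short interval of weights, and then combine several blocks.

### 3.1 Construction of a block

For each test $T$, the function $T(\mathbf z)+4$ is a sum of entries of $\mathbf z$ and an integer between 0 and 4. We describe it by an enable flag and an $\ell$-bit address for each array, enable flags for $g$ and $v$, and four flags whose sum is the integer.

A Boolean circuit of size $O(\ell)$ computes this description from the type of the test and its index $i$, and checks that the type and index are valid. The only arithmetic needed is incrementing $i$. Introducing a variable for each gate gives a 3-CNF formula with $\nu=O(\ell)$ variables and $O(\ell)$ clauses. Each satisfying assignment describes a test, and every test is described.

Fix a rational $\gamma>0$. We use four components.

- A *switch* $(A,B;p)$ is a single-action state that leads to $A$ or $B$. The probability of $A$ ranges over $[0,1]$ and is nominally $p$. A number in place of $A$ or $B$ denotes a terminal reward.
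- A *dial* of price $k$ has two actions. The first, *safe*, pays 1. The second, *bold*, leads to the switch $(1+k\gamma,\,0;\,1)$. If safe has probability $z$, the worst-case reward is $z$ and the nominal reward is $1+k\gamma(1-z)$.
- Each of the $2\nu$ literals has one *literal state*, the switch $(D,0;1)$. Here $D$ is a dial of price 126, modified so that the bad outcome of bold pays $-1$.
- A *gate* on a literal is a switch that nominally continues along the current route with probability 1. Its other successor is the state of that literal. If that successor is taken, we say that the gate *fails*.

All gates on a literal share its literal state. The block starts with a known random choice among the following branches, with probabilities proportional to their weights.

| Branch | Weight | Route |
|---|---|---|
| each array | $1$ | gate on its enable flag, $\ell$ address steps, dial of price 5 |
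| $g$ and $v$ | $2^{-\ell}$ each | gate on the enable flag, dial of price 60 and 1 respectively |
| each constant flag | $2^{-\ell}$ | gate on the flag, reward 1 |
| each literal | $1$ | directly to its literal state |
| each variable | $2$ | gates on its two literals, reward 1 |
| each clause | $1$ | gates on the negations of its literals, reward 1 |

In address step $t=0,\dots,\ell-1$, a fair coin selects $i_t$. The route passes a gate on the literal "bit $t$ of this array's address equals $i_t$". If $i_t=1$, it also passes a *filter*, the switch $(\text{continue},1;4^{-(t+1)})$. The two routes then merge. An array thus has only $O(\ell)$ states, but the history at its dial determines an index $i\in\{0,\dots,L\}$.

Implement the initial choice by a binary tree. The resulting graph is acyclic and has $O(\ell)$ states. Assign each state to a stage according to its longest path from the root, and precede it by a chain of deterministic delay states. This gives a binary MDP with $O(\ell)$ stages and $O(\ell)$ states per stage.

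### 3.2 The frontier of a block

A policy determines a vector $\mathbf z$: its entries are the probabilities of safe at the dials of the arrays, $g$ and $v$. Let $u_b$ be the probability of safe in the direct branch of literal $b$, and put $U=2^\ell\sum_bu_b$. Let $W$ be the total weight of the branches.

Nominally no gate fails, and an array branch reaches its dial with index $i$ with probability $2^{-\ell}\omega_i$. Hence, for a constant $P_0$, we can introduce the coordinates

$$X\triangleq2^\ell(WR+\nu)-4,\qquad Y\triangleq\frac{2^\ell W}{\gamma}(P_0-P)=C(\mathbf z)+126U.\tag{5}$$

**Lemma 3.** *Every policy satisfies $Y\ge f(X)$. For every $X\in[0,1]$ some policy attains equality, and every such policy has $x_i^1=\tau^i(X)$ for all $i$.*

*Proof.* Fix a policy and a satisfying assignment that describes a test $T$. Let Nature send the states of true literals to their dials and those of false literals to reward 0. Let exactly the gates on false literals fail, let all filters continue, and let bold always have its bad outcome.

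Every failed gate then pays 0, and so do all variable and clause branches. Therefore
$$WR\le2^{-\ell}(T(\mathbf z)+4)+\sum_{b\text{ true}}(2u_b-1).$$
Minimizing over tests gives $X\le\rho(\mathbf z)+2U$. The slopes of $f$ lie strictly between 0 and 63, so Lemma 1 yields
$$Y\ge f(\rho(\mathbf z))+126U\ge f(\rho(\mathbf z)+2U)\ge f(X).$$
Equality throughout forces $U=0$, $\rho(\mathbf z)=X$ and $C(\mathbf z)=f(X)$. The last assertion now follows from Lemma 1.

To attain equality at $x\in[0,1]$, take $\mathbf z$ from Lemma 1. At a literal's dial, play bold in the direct branch and safe after a failed gate. Then $Y=f(x)$.

Consider any deterministic setting of the switches. For a literal $b$, put $[b]=1$ if its state leads to its dial, and $[b]=0$ otherwise. Its direct branch pays at least $-[b]$, and a failed gate on it pays exactly $[b]$. All routes outside the direct branches pay at least 0.

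Suppose all gates on a route have $[b]=1$. Leaving the route at a gate or a filter then pays 1. So the route pays at least its entry of $\mathbf z$ if it ends in a dial, and pays 1 if it ends in reward 1. The last three rows of the table therefore contribute at least $J-\nu$ to the weighted reward, where
$$J=\sum_{\text{variables }a}\big(1-[a]-[\neg a]+2[a][\neg a]\big)+\sum_{\text{clauses }\mathcal C}\ \prod_{b\in\mathcal C}[\neg b].$$

This is a nonnegative integer. It vanishes exactly when the values $[b]$ form a satisfying assignment. In that case the first three rows contribute at least $2^{-\ell}(T(\mathbf z)+4)\ge2^{-\ell}(x+4)$, where $T$ is the test described. Otherwise $J\ge1\ge2^{-\ell}(x+4)$. In both cases the weighted reward is at least $2^{-\ell}(x+4)-\nu$, so $X\ge x$. Since $f(x)=Y\ge f(X)$, we conclude that $X=x$. ∎

### 3.3 From one block to all weights

*Proof of Theorem 1.* The *window* of a block consists of the weights
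$$\lambda(\xi)=\frac1{1+\gamma(60+2\xi)},\qquad\xi\in[0,1].$$
By (5), optimizing at $\lambda(\xi)$ means maximizing $(60+2\xi)X-Y$. Lemma 3 and the slopes of $f$ show that every optimal policy satisfies

$$X\in[0,1],\qquad|X-\xi|\le\frac1{2N}=4^{-K},\qquad x_i^1=\tau^i(X).\tag{6}$$

The windows for $\gamma=(31/30)^j$, $j\in\mathbb Z$, cover $(0,1)$ and have disjoint interiors. Take the $O(1)$ blocks whose windows meet $[\delta,1-\delta]$, and start the process by choosing one uniformly, using a binary tree. The blocks have disjoint states, so $P$, $R$ and $c$ are averages over the blocks. An optimal policy is therefore optimal in every block. The list for a window consists of the histories defining $x_0^1,\dots,x^1_{K-1}$ in its block.

The string $(\mathbf 1[\tau^i(x)>1/2])_{i<K}$ is constant on each open dyadic interval of length $2^{-K}$. Since $\tau$ maps each half of $[0,1]$ affinely onto $[0,1]$, this gives a bijection between these intervals and $\{0,1\}^K$. By (6), $X$ and $\xi$ lie in the same interval unless $\xi$ is within $4^{-K}$ of an endpoint. Applying this in a window contained in $[1/4,3/4]$ proves part 1.

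The excluded values of $\xi$ have measure $2\cdot2^{-K}$. Hence the values of $\xi$ that admit a pattern in $\mathcal B$ have measure at most $(|\mathcal B|+2)2^{-K}$. Within a window, $|\lambda'(\xi)|$ varies by a factor of at most $(62/60)^2<2$. Summing over windows proves part 2.

The optimal value of a block has a breakpoint at each $\xi=(i+1/2)/N$, $0\le i<N$, and $|\lambda'(\xi)|\le1/120$. An average of convex functions retains all their breakpoints. This proves part 3. ∎

*Proof of Corollary 1.* Goldberg and Jerrum [16] proved that a class with $d$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(dt)$. By Sauer's lemma, one architecture with $\sigma$ gates produces $K^{O(\sigma^2)}$ strings on a list. There are $(\sigma+\ell)^{O(\sigma)}$ architectures and $O(1)$ lists. For $\sigma\le K^{1/3}$, this gives $2^{o(K)}$ strings in total.

By Hoeffding's inequality, at most $2^K\exp(-K/5000)$ strings agree with a given one in at least 51% of the positions. Apply part 2 of Theorem 1 to the union of these sets. ∎

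## 4 The RP tradeoff against an adaptive Nature

The preceding construction relies on a literal state behaving in the same way after every history. We now remove this reliance by using polytopes $\mathfrak P_s$ that couple the actions of a state, as the reward polytopes of [1] do.

**Theorem 2.** *For every $H\ge1$ there is an $H$-stage MDP with at most eight non-terminal states per stage, six actions per state and seven vertices per polytope $\mathfrak P_s$, whose parameters come from a fixed finite set of rationals, with the following property. Against either Nature, every policy satisfies*
$$P\le32-R+28^{-H}\varphi_N(R),\qquad N=2^{2^{H-1}},\tag{7}$$
*and equality is attained for every $R\in[0,1]$.*

*Proof.* Write $Q=32-P$ and $\eta=R-Q$. Number the stages backwards by levels $t=1,\dots,H$, and let $N_t=2^{2^{t-1}}$ and $\beta_t=28^{-t}$. We construct two types of states with the following properties at level $t$.

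- **Type F.** Against a Markov Nature, $\eta\le\beta_t\varphi_{N_t}(R)$ for every policy. Equality is attained for each $R\in[0,1]$.
- **Type G.** Against a Markov Nature, $\eta\le-2\beta_t|R-1/N_t|$ for every policy. The point $(R,\eta)=(1/N_t,0)$ is attained.

The attaining policies will have the same $R$ against both Natures.

*The last stage.* The terminal rewards are $-16$ and $48$. By mixing them with an uncertain probability, one action can be given any pair $(R,P)$ with $-16\le R\le P\le48$.

At level 1, type F has three actions, with $R=x$ and $P=32-x+\beta_1\varphi_2(x)$ for $x\in\{0,\frac12,1\}$. Its polytope is the segment between the worst and the nominal probabilities. Type G has one action, with $(R,P)=(\frac12,\frac{63}2)$. The required properties follow from the concavity and piecewise linearity of $\varphi_2$.

*The other stages.* Each level below $H$ has three states of type F, numbered 1, 2, 3, and three of type G, numbered 4, 5, 6. It also has single-action states $\oplus$ and $\ominus$, with $R=Q=16$ and $R=Q=-16$ respectively. The initial state has type F.

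At a state of type F or G at level $t+1$, the actions are the six vertices of the simplex
$$\{z=(x,T,u,v,w)\ge0:\ x+T+u+v+w\le3\}.$$
We identify a distribution over actions with its mean $z$. The following table defines affine functions $o(z)$ and $(m_j(z),x_j(z))$. In both rows, put $(m_0,x_0)=(0,0)$.

| Type | $o$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | $j=6$ |
|---|---|---|---|---|---|---|---|
| F | $x$ | $(\frac12,\frac{x+T}2)$ | $(\frac12,\frac{x-T}2)$ | $(v,w)$ | $(1,u)$ | $(u,v)$ | $(T,w)$ |
| G | $v$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $(1,u)$ | $(u,v)$ | $(0,0)$ |

The polytope is the convex hull of seven kernels, indexed by $j=0,\dots,6$, and the nominal kernel is their average. Kernel $j$ moves to state $j$ of level $t$ with probability $m_j/4$. It divides the remaining probability between $\oplus$ and $\ominus$ so that $16(p_\oplus-p_\ominus)=o-x_j/4$. This is possible because $m_j/4\le3/4$ and $|o-x_j/4|\le4$.

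*The upper bound.* Fix a policy. Only kernel $j$ reaches state $j$, so the conditional law of the first action, given that state $j$ is reached, does not depend on Nature. The continuation is a fixed mixture of policies, which is equivalent to one randomized history dependent policy. Let $R_j,\eta_j$ be its values. Put
$$e_j=m_jR_j-x_j,\qquad e=\max_j|e_j|,$$
where products with $m_j=0$ are zero. In particular $e_0=0$. Then
$$R=o+\frac14\min_je_j,\qquad Q=o+\frac1{28}\sum_je_j-\frac1{28}\sum_jm_j\eta_j.$$
Since $\sum_j(e_j-\min_ie_i)\ge e$, it follows that

$$|R-o|\le e/4,\qquad28\eta\le\sum_jm_j\eta_j-e.\tag{8}$$

Let $h=1/N_t$. By induction, homogeneity and the Lipschitz bounds,
$$m_j\eta_j\le\begin{cases}\beta_t\big(\Phi_{N_t}(m_j,x_j)+2e\big),&j=1,2,3,\\ \beta_t\big(-2|x_j-hm_j|+2e\big),&j=4,5,6.\end{cases}$$
Note that $|v-h^2|\le|u-h|+|v-hu|$. For type G, this gives
$$\sum_jm_j\eta_j\le\beta_t(-2|v-h^2|+12e)\le\beta_t(-2|R-h^2|+13e).$$
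For type F, it gives
$$\Phi_{N_t}(v,w)-2|u-h|-2|v-hu|-2|w-hT|\le\Phi_{N_t}(h^2,hT).$$
Lemma 2 then yields
$$\sum_jm_j\eta_j\le\beta_t(\varphi_{N_{t+1}}(x)+12e)\le\beta_t(\varphi_{N_{t+1}}(R)+13e).$$
Because $13\beta_t<1$, inequality (8) proves both upper bounds at level $t+1$.

*Attainment.* Take $u=h$ and $v=h^2$. For type G, set the other coordinates to zero. For type F, take any $x\in[0,1]$, the corresponding $T$ from Lemma 2, and $w=hT$.

Whenever $m_j>0$, continue from state $j$ with the attaining policy for $R_j=x_j/m_j$, regardless of the action drawn. This ratio lies in $[0,1]$ for $j\le3$ and equals $h$ for $j\ge4$. All $e_j$ vanish, and all the bounds above are exact. By induction, an adaptive Nature cannot lower any $R_j$, so it cannot lower $R$.

Finally, an adaptive Nature can only decrease the value $R$ of an arbitrary policy, and the right side of (7) is decreasing in $R$. Thus (7) holds for both Natures. ∎

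## 5 The size of formulations and of the frontier

### 5.1 A lower bound for exact formulations

A *formulation* of the tradeoff consists of a set $\mathcal X\subseteq\mathbb R^d$ and polynomials $\hat P,\hat R$ such that
$$c(\lambda)=\max_{\theta\in\mathcal X}\{\lambda\hat P(\theta)+(1-\lambda)\hat R(\theta)\}\qquad\text{for all }\lambda\in[0,1],$$
with the maximum attained. The set $\mathcal X$ may be any Boolean combination of $s$ polynomial inequalities. Let $D\ge1$ bound all degrees. The coefficients are arbitrary reals that may depend on the MDP in any way, and no convexity is required.

**Theorem 3.** *For one block of Section 3 with a Markov Nature, and for the MDP of Theorem 2 with either Nature, every formulation satisfies*
$$\big(20(s+3)D\big)^d\ge N-1.$$
*Here $N=2^{2^\ell-1}$ and $N=2^{2^{H-1}}$, respectively. In particular, every linear, semidefinite or mixed 0–1 linear formulation has size $2^{\Omega(H)}$.*

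*Proof.* By Lemma 3 or Theorem 2, there are affine coordinates $(x,y)$ on the $(R,P)$-plane in which the frontier contains the graph of $\varphi_N$ over $[0,1]$. Each of its $N$ chords is optimal for some weight in $(0,1)$. Hence the image of $\mathcal X$ under $(\hat R,\hat P)$ lies on or below all $N$ chord lines. For a weight strictly between those of two adjacent chords, only their common vertex can attain $c(\lambda)$. So the image contains all $N-1$ interior vertices.

Consider the points of $\mathcal X$ whose images satisfy $0\le x\le1$ and $y=x(1-x)$. On this set the continuous function $x$ takes only multiples of $1/N$ as values, and it takes at least $N-1$ of them. The set therefore has at least $N-1$ connected components. It is a union of sign conditions of $s+3$ polynomials of degree at most $2D$.

By [17], the sign conditions of $q$ polynomials of degree at most $k$ in $d$ variables have in total at most
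$$\sum_{j\le d}\binom qj4^jk(2k-1)^{d-1}\le(10qk)^d$$
connected components. This proves the inequality.

A linear, semidefinite or mixed 0–1 program of size $\sigma$ has $d\le\sigma$ and $\log(sD)=O(\sigma)$, if semidefiniteness is expressed through principal minors. Hence $\sigma=\Omega(\sqrt{\log N})$. ∎

### 5.2 Upper bounds

The next proposition shows that doubly exponential growth is the worst possible. It also shows that, for bounded branching and rational data, such growth needs either a Markov Nature or coupling between actions.

**Proposition 1.** *Suppose that every state has at most $b\ge2$ successors.*

1. *If every state has at most $b$ actions and every $\mathfrak P_s$ has at most $b$ vertices, then against either Nature the frontier has at most $2^{b^{O(H)}}$ vertices.*
2. *Suppose that Nature is adaptive and that each $\mathfrak P_s$ is a product of polytopes over the actions. If the MDP has a rational description of $\Lambda$ bits, with these polytopes listed by their vertices, then the frontier has at most $2^{\Lambda^{O(b)}}$ vertices.*

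*Proof.* 1. There are $n\le b^{2H}$ pairs of a history and an action. In the sequence form [18], the policies form a polytope in $\mathbb R^n$, defined by equations and $n$ nonnegativity constraints. The expected reward is linear for each strategy of Nature. Nature has at most $b^n$ relevant vertex strategies. Add a variable $\rho$ bounded above by the reward under each of them. Every vertex of the frontier is the image of a vertex of the resulting polyhedron, and there are at most $(n+b^n+1)^{n+1}$ of those.

2\. Let $\mathcal K_s$ be the set of pairs $(\rho,P)$ dominated by a policy starting at $s$. Let $\mathcal K_{s,a}$ be the corresponding set when the first action is $a$. Under the assumptions, $\mathcal K_s$ is the convex hull of the sets $\mathcal K_{s,a}$, so each of its vertices is a vertex of one of them. Moreover, $(\rho,P)\in\mathcal K_{s,a}$ exactly when there are points $(\rho_i,P_i)\in\mathcal K_{s_i}$ at the successors such that
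$$P\le\sum_i\bar p_iP_i,\qquad\rho\le\sum_ip_i\rho_i\quad\text{for every vertex }p\text{ of the polytope of }(s,a).$$
Here $\bar p$ is the nominal distribution. By induction, all these sets are convex polyhedra.

Represent a vertex of $\mathcal K_{s,a}$ by points on the upper boundaries of the $\mathcal K_{s_i}$. Collect the tight equations $\rho=\sum_ip_i\rho_i$, together with an equation fixing $\rho_i$ whenever $(\rho_i,P_i)$ is a vertex. These equations determine $\rho$. Otherwise we could move slightly in both directions along a line of solutions on which $\rho$ varies. Every $P_i$ would vary affinely, contradicting extremality.

Thus $\rho$ is a linear combination of first coordinates of vertices at the successors. Its coefficients depend only on a choice of at most $b+1$ independent rows. Over the whole MDP there are $\Lambda^{O(b)}$ such choices, and by Cramer's rule each coefficient has $\Lambda^{O(1)}$ bits. All these coefficients and all rewards therefore have a common denominator $\Delta$ with $\log\Delta\le\Lambda^{O(b)}$.

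By backward induction, the first coordinate of every vertex is a multiple of $\Delta^{-(H+1)}$ in $[-2^\Lambda,2^\Lambda]$. Distinct vertices have distinct first coordinates, and $H\le\Lambda$. The bound follows. ∎

## 6 Concluding remarks

With uncertain rewards, the whole RP tradeoff is described by small linear programs and Markov policies. With uncertain transitions, the frontier can have doubly exponentially many vertices, and no linear, semidefinite or mixed 0–1 program of subexponential size need describe it. Against a Markov Nature, the dependence on history observed in [1] can be arbitrary on exponentially many histories. For typical weights, no small arithmetic circuit or ReLU network reproduces it.

These results concern exact optimality. Neighboring vertices in our constructions are doubly exponentially close, so we obtain no lower bound for policies that are only nearly optimal in value. Corollary 1 holds for most weights but does not identify a particular rational one, and we have proved it only for a Markov Nature. A general extension of the method of [1] to uncertain transitions must therefore accept approximation, restrict the model or the policies, or use programs of exponential size.
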